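\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\offd}{offd}
\DeclareMathOperator{\Proj}{Proj}
\let\hat\widehat
\let\tilde\widetilde

\title{Tensor Graphical Score Matching (TeraScore):\\ Minimax Rates without a Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a minimax optimal estimator, the TeraScore, of a sparse Kronecker sum precision matrix $\Omega_0=\Psi_1\oplus\dots\oplus\Psi_K$. The guarantees for the tensor graphical Lasso (TeraLasso) contain the square of the condition number in the squared error and its fourth power in the sample size. For Gaussian data we remove both. Suppose that $n$ tensors with $p=d_1\cdots d_K$ entries are observed, that $np\ge C\max_kd_k^2$, and that $\Psi_k$ has $s_k$ nonzero off diagonal entries. The TeraScore runs in polynomial time and has squared Frobenius error of order $\|\Omega_0\|_2^2\,n^{-1}\sum_k\{d_k+s_k\log(ed_k^2/s_k)\}$, however close $\Omega_0$ is to singular. It estimates each factor at its own optimal rate and recovers the graphs without incoherence or sign conditions. We prove a matching lower bound, and show that no tuning frees the TeraLasso from the condition number. For subgaussian data an iterative version attains the same Frobenius rate at the sample size required by the TeraLasso theory.
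\end{abstract}

\section{Introduction}

Measurements indexed by several coordinates, such as position, time and subject, are usually dependent along all of them, and the whole array is often observed only a few times. The Kronecker sum model makes estimation possible in this setting. It attaches a sparse graph to each axis and takes their Cartesian product as the graph of the array. It was introduced for matrices by Kalaitzis et al.\ (2013), and for tensors by Greenewald, Zhou and Hero (2019), who proved the first rates of convergence.

These rates require a well conditioned precision matrix, which excludes smooth or strongly correlated fields. We show that for Gaussian data this requirement can be dropped altogether.

\subsection{The Kronecker sum model and the TeraLasso bound}

Let $d_1\ge\dots\ge d_K\ge2$, $p=\prod_kd_k$ and $m_k=p/d_k$. For a $d_k\times d_k$ matrix $M$ write $M_{[k]}=I\otimes\dots\otimes M\otimes\dots\otimes I$, with $M$ in position $k$. The columns of $X\in\R^{p\times n}$ are independent, centered, vectorized tensors with covariance $\Sigma_0$ and precision matrix
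\[
\Omega_0=\Psi_1\oplus\dots\oplus\Psi_K=\sum\nolimits_k(\Psi_k)_{[k]}\succ0 .
\]
Each $\Psi_k$ has at most $s_k$ nonzero off diagonal entries. Put $\hat S=XX^T/n$, $\omega=\|\Omega_0\|_2$ and $\kappa=\|\Omega_0\|_2\|\Sigma_0\|_2$.

The TeraLasso $\hat\Omega_\rho$ minimizes $-\log|\Omega|+\ip{\hat S,\Omega}+\sum_km_k\rho_k|\Psi_k|_{1,\rm off}$ over positive definite Kronecker sums. In our notation, Theorem 1 of Greenewald et al.\ (2019) states that for subgaussian data, with probability at least $1-2(K+1)p^{-c}$,
\begin{equation}\label{eq:old}
\|\hat\Omega_\rho-\Omega_0\|_F^2\le C\kappa^2\,\frac{\omega^2}{n}\,(K+1)\,d_1\Big(1+\sum_k\frac{s_k}{d_k}\Big)\log p ,
\end{equation}
provided that
\begin{equation}\label{eq:oldn}
np\ge C\kappa^4(K+1)^2d_1^2\Big(1+\sum_k\frac{s_k}{d_k}\Big)\log p .
\end{equation}

We improve this theorem in three steps. First, for Gaussian data we replace \eqref{eq:oldn} by $np\ge Cd_1^2$, with an absolute constant, and the rate \eqref{eq:old} by
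\begin{equation}\label{eq:new}
\frac{\omega^2}{n}\sum_kR_k,\qquad R_k=d_k+s_k\log\frac{ed_k^2}{s_k}.
\end{equation}
The same estimator has factorwise, entrywise and operator norm guarantees (Theorems \ref{thm:frob} and \ref{thm:factor}). Second, we show that \eqref{eq:new} is the minimax rate and that the TeraLasso cannot attain it (Theorems \ref{thm:lower} and \ref{thm:tera}). Third, we attain \eqref{eq:new} for subgaussian data under \eqref{eq:oldn}, given the extreme eigenvalues of $\Omega_0$ up to constant factors (Theorem \ref{thm:subg}).

The main tool is a concentration inequality for $\|BX\|_F^2$ that is uniform over Kronecker sums $B$ and is unaffected by an arbitrarily large shift of $X$ (Proposition \ref{prop:unif}). The ill conditioned part of a Gaussian sample can be treated as such a shift.

\subsection{Relevant prior work}

The closest work is that of Zhou and Greenewald (2023, 2024), who sharpened the TeraLasso analysis by removing the logarithm from the contribution of the diagonal. Their error bound and sample size still depend on $\kappa$, their sample size still grows with the $s_k$, and every factor is still charged according to the longest axis. Shi and Mishne (2024) studied the special case in which the factors are graph Laplacians.

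Guarantees free of the condition number are known for the Kronecker \emph{product} model without sparsity. Franks et al.\ (2026) analyzed its maximum likelihood estimator, and He and Cheng (2026) reduced the required sample size to $np\ge CK^2d_1^2$. Their proofs reduce to $\Omega_0=I$ by whitening each axis, which is not possible for Kronecker sums. For unstructured ill conditioned graphical models, Misra et al.\ (2020) search exhaustively over neighborhoods, and Kelner et al.\ (2020) give efficient methods for attractive and walk-summable models.

Several of our ingredients have precedents. We start from the score matching estimator of Hyv\"arinen (2005), developed for linear precision models by Forbes and Lauritzen (2015) and for sparse graphs by Lin et al.\ (2016). Removing bias by a divergence is an application of Stein's identity, as in Bellec and Zhang (2021). We bound the resulting error through the Gaussian change of variables formula (cf.\ Ramer, 1974) and a perturbation identity for pseudoinverses (cf.\ Wedin, 1973). The dimension count in Lemma \ref{lem:poly} follows ideas of Barvinok (2002) and Lata{\l}a and Nayar (2020). Passing to spectral level sets is familiar from Cheeger inequalities, such as the one used by Franks et al.\ (2026). Our threshold levels come from Birg\'e and Massart (2001) and Abramovich et al.\ (2006).

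\subsection{Rationale for allowing ill conditioned models}

Greenewald et al.\ (2019) motivate the model by discretized differential operators and spline penalties, and both become ill conditioned as the grid is refined. For example, let $K=3$ and $d_k=d$, and let each $\Psi_k$ be the square of the tridiagonal matrix with entries $(-1,2,-1)$. This second difference penalty has off diagonal entries of both signs, with $\omega\le48$ and $\kappa\asymp d^4$. Condition \eqref{eq:oldn} asks for at least order $d^{15}$ tensors. For large $d$ our results apply to a single tensor. They give entrywise error $O(\sqrt{\log d}/d)$ and exact recovery of the three graphs.

\textbf{Outline.} Section \ref{sec:not} fixes notation and Section \ref{sec:meth} defines the estimator. Section \ref{sec:main} states the Gaussian results and the lower bounds, and Section \ref{sec:subg} treats subgaussian data. The proofs are in the appendices.

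\section{Notation and Preliminaries}\label{sec:not}

The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line. We use $\ip{A,B}=\tr(A^TB)$, $\offd(M)=M-\diag(M)$ and $0\log(1/0)=0$. Let $\KK$ be the space of symmetric Kronecker sums, $D$ its dimension, and $\Proj$ the orthogonal projection of $\R^{p\times p}$ onto $\KK$.

\textbf{Factors.} For $B\in\R^{p\times p}$ define the $d_k\times d_k$ matrix $B^{(k)}$ by $\ip{B^{(k)},M}=\ip{B,M_{[k]}}/m_k$ for all $M$. The matrix $\Omega_0^{(k)}$ is an identifiable version of $\Psi_k$, since the two differ by a multiple of the identity. For $B\in\KK$ and $\tau=\tr(B)/p$, the terms of
\begin{equation}\label{eq:orth}
B=\tau I+\sum\nolimits_k(B^{(k)}-\tau I)_{[k]}
\end{equation}
are mutually orthogonal, because each $B^{(k)}-\tau I$ has trace zero (Greenewald et al., 2019). Hence
\begin{equation}\label{eq:norms}
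m_k\|B^{(k)}\|_F^2\le\|B\|_F^2\le\sum\nolimits_lm_l\|B^{(l)}\|_F^2,\qquad \|B\|_2\le2\sum\nolimits_l\|B^{(l)}\|_2 .
\end{equation}
Absorbing $\tau I$ into the first factor gives a representation $B=B_1\oplus\dots\oplus B_K$ with
\begin{equation}\label{eq:beta}
\|B\|_F^2=\sum\nolimits_km_k\|B_k\|_F^2,\qquad\text{so that}\quad\|B\|_2^2\le\beta\|B\|_F^2,\quad\beta=\sum\nolimits_km_k^{-1}.
\end{equation}
For every orthonormal basis $(E_\mu)$ of $\KK$,
\begin{equation}\label{eq:cas}
\sum\nolimits_\mu E_\mu^2=(D/p)I,\qquad D/p\le d_1\beta .
\end{equation}
Indeed, the sum does not depend on the basis. For the symmetric $d\times d$ matrices of trace zero the corresponding sum is $\{(d+1)/2-1/d\}I$, so by \eqref{eq:orth} our sum is a multiple of $I$. Its trace is $D\le\sum_kd_k^2$.

\textbf{The small parameter.} Throughout, $u\ge1$ is an integer that sets the confidence level. Put
\[
\eta=\sum_k\sqrt{\frac{kd_1+u}{nm_k}} .
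\]
If $np\ge d_1^2$, then $d_k\le2^{1-k/2}\sqrt{np}$ for all $k$, because $p\ge2^{k-2}d_k^2$ for $k\ge2$. Using $1/m_k=d_k/p$ we obtain
\begin{equation}\label{eq:eta}
\frac{(d_1+u)\beta}{n}\le\eta^2\le\frac{K^2d_1(Kd_1+u)}{np},\qquad\text{and}\qquad\eta^2\le C\,\frac{d_1+u}{\sqrt{np}}\ \text{ if }np\ge d_1^2 .
\end{equation}

\textbf{Complexities.} Let $\pi_k(0)=0$ and $\pi_k(j)=j\log(ed_k/j)+u$ for $1\le j\le d_k$. For $0\le s\le d_k^2$ let
\[
r_k(s)=d_k+s\log(ed_k^2/s)+u\{1+\min(s,d_k)\}.
\]
Both functions are nondecreasing. If the integers $j_1,\dots,j_{d_k}\in[0,d_k]$ sum to at most $s$, then Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\pi_k(d_k)+\sum\nolimits_i\pi_k(j_i)\le r_k(s).
\end{equation}

\section{Models and Methods}\label{sec:meth}

For a symmetric $p\times p$ matrix $\Gamma$, define a self-adjoint operator on $\KK$ by
\[
\HH_\Gamma B=\Proj(B\Gamma),\qquad\text{so that}\quad\ip{B,\HH_\Gamma B}=\tr(B^2\Gamma).
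\]
The true precision matrix solves $\HH_{\Sigma_0}\Omega_0=I$, and the score matching estimator is $\HH_{\hat S}^{-1}I$. The TeraScore corrects the bias of this estimator and then thresholds it.

\textbf{Bias correction.} Let $(E_\mu)$ be an orthonormal eigenbasis of $\HH_{\hat S}$, with eigenvalues $h_\mu$. Define
\begin{equation}\label{eq:tilde}
\tilde\Omega=\HH_{\hat S}^{-1}\Proj\Big\{I-\frac1n\sum_\mu\frac{E_\mu\hat SE_\mu+E_\mu^2\hat S}{h_\mu}\Big\},
\end{equation}
and set $\tilde\Omega=0$ if $\HH_{\hat S}$ is singular. When $K=1$, formula \eqref{eq:tilde} reduces to the classical unbiased estimator $n^{-1}(n-p-1)\hat S^{-1}$.

\textbf{Thresholding.} Let $\lambda_k=136\,\|\tilde\Omega\|_2/\sqrt{nm_k}$. Call a vector $z\in\R^{d_k}$ \emph{negligible} if
\[
\sum\nolimits_{j\in J}z_j^2\le\lambda_k^2\,\pi_k(|J|)\qquad\text{for all }J\subseteq\{1,\dots,d_k\}.
\]
In each row of $\offd(\tilde\Omega^{(k)})$, select entries in decreasing order of magnitude. Stop as soon as the unselected entries form a negligible vector. Let $\hat O_k$ retain entry $(i,j)$ if it is selected in row $i$ and $(j,i)$ is selected in row $j$, and let its other entries be zero. The TeraScore is
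\[
\hat\Omega=\diag(\tilde\Omega)+\hat O_1\oplus\dots\oplus\hat O_K .
\]
Its computation uses only matrix arithmetic, eigendecompositions and sorting, and takes time polynomial in $n$ and $p$. It requires no knowledge of $\omega$, $\kappa$ or the $s_k$.

\section{High Dimensional Consistency of the TeraScore}\label{sec:main}

We make the following assumptions. None of them restricts the spectrum of $\Omega_0$ beyond positivity.
\begin{description}
\item[(B1)] $\Omega_0\in\KK$ is positive definite, and $\Psi_k$ has at most $s_k\le d_k(d_k-1)$ nonzero off diagonal entries.
\item[(B2)] The columns of $X$ are independent $N(0,\Sigma_0)$ vectors.
\item[(B3)] $np\ge C_0(d_1+u)^2$ for a sufficiently large absolute constant $C_0$.
\end{description}
For $u\le\lceil\log p\rceil$, condition (B3) follows from $np\ge Cd_1^2$. With equal dimensions, a bounded $n$ therefore suffices when $K=2$, and $n=1$ suffices when $K\ge3$ and $p$ is large.

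\subsection{Upper bounds}

\begin{theorem}[Frobenius error bound]\label{thm:frob}
Under (B1)--(B3), with probability at least $1-(K+1)e^{-u}$,
\[
\|\hat\Omega-\Omega_0\|_F^2\le C\,\frac{\|\Omega_0\|_2^2}{n}\sum_{k=1}^K\Big[d_k+s_k\log\frac{ed_k^2}{s_k}+u\{1+\min(s_k,d_k)\}\Big].
\]
\end{theorem}

\begin{theorem}[Factorwise bounds and support recovery]\label{thm:factor}
Assume (B1)--(B3). Let $\nu_k$ be the maximum degree of the graph of $\Psi_k$, and put $\varepsilon_k=408\,\omega\sqrt{\{\log(ed_k)+u\}/(nm_k)}$. On the event of Theorem \ref{thm:frob}, the error $\Delta=\hat\Omega-\Omega_0$ satisfies, for every $k$,
\[
\|\Delta^{(k)}\|_F^2\le C\,\frac{\omega^2r_k(s_k)}{nm_k},\qquad
\|\Delta^{(k)}\|_{\max}\le\varepsilon_k,\qquad
\|\Delta^{(k)}\|_2\le(2\nu_k+1)\varepsilon_k ,
\]
and $\|\Delta\|_2\le2\sum_k(2\nu_k+1)\varepsilon_k$. If all nonzero off diagonal entries of $\Psi_k$ exceed $\varepsilon_k$ in magnitude, then $\hat O_k$ and $\offd(\Psi_k)$ have the same support.
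\end{theorem}

Both theorems are proved in Appendix \ref{app:gauss}. If a positive semidefinite estimate is wanted, $\hat\Omega$ can be projected onto the convex cone $\{B\in\KK:B\succeq0\}$, which preserves Theorem \ref{thm:frob}.

\textbf{Comparison to TeraLasso.} Take $u=\lceil\log p\rceil$. Then $r_k(s_k)\le C\{d_k+(1+s_k)\log p\}$, so the bound in Theorem \ref{thm:frob} is at most $C\kappa^{-2}$ times \eqref{eq:old}. There is a gain for bounded $\kappa$ as well: the cost of an edge in factor $k$ falls by a factor of order $Kd_1/d_k$.

\textbf{Unknown dependence along the other axes.} If the array were known to be independent along all axes but the $k$th, we would have $nm_k$ independent vectors from which to estimate $\Psi_k$. Theorem \ref{thm:factor} achieves this effective sample size for each $k$, even when the other factors are unknown, dense and nearly singular.

\subsection{Lower bounds}

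\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $np\ge d_1^2$ and $\bar\omega>0$. For every estimator $\check\Omega$ there is a model satisfying (B1), (B2) and $\bar\omega I/2\preceq\Omega_0\preceq\bar\omega I$ under which
\[
\|\check\Omega-\Omega_0\|_F^2\ge c\,\frac{\bar\omega^2}{n}\sum_kR_k
\]
with probability at least $1/7$. For each $k$, the same statement holds for the inequality $\|\check\Omega^{(k)}-\Omega_0^{(k)}\|_F^2\ge c\,\bar\omega^2R_k/(nm_k)$.
\end{theorem}

We have $r_k(s_k)\le\{1+u/\log(ed_k)\}R_k$. The Frobenius bounds in Theorems \ref{thm:frob} and \ref{thm:factor} are thus optimal, including the logarithm, whenever $u=O(\log d_K)$. This covers every fixed $K$ and fixed confidence level.

The sample size $np\asymp d_1^2$ is also optimal among conditions that do not involve sparsity. Suppose that $np<d_1^2$ and $s_1=d_1(d_1-1)$. Theorem \ref{thm:lower}, applied with $\lceil d_1^2/p\rceil\ge n$ observations, gives squared error at least $c\bar\omega^2p$. This is the order of the error of the zero matrix.

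\begin{theorem}[Dependence of the TeraLasso on $\kappa$]\label{thm:tera}
Let $d_1$ be a multiple of $4$ and let $41\le\kappa\le d_1^{1/4}$. There is a Gaussian model with condition number $\kappa$, $\omega=1$, $s_1=d_1/2$ and $s_k=0$ for $k\ge2$, such that for all sufficiently large $n$,
\[
\PP\Big(\|\hat\Omega_\rho-\Omega_0\|_F^2\ge\frac{\kappa^2d_1}{1600\,n}\ \text{ for all }\rho\in[0,\infty)^K\Big)\ge0.9 .
\]
\end{theorem}

For fixed $K$ and $\kappa=d_1^{1/4}$, even the best tuned TeraLasso has squared error at least of order $d_1^{3/2}/n$. The TeraScore achieves $d_1\log(d_1)/n$. Theorem \ref{thm:tera} concerns the TeraLasso as defined above and does not address entrywise weighted penalties. Theorems \ref{thm:lower} and \ref{thm:tera} are proved in Appendix \ref{app:lower}.

\section{An Iterative Algorithm for Subgaussian Data}\label{sec:subg}

The correction \eqref{eq:tilde} relies on the Gaussian density. We now adopt the sampling model of Greenewald et al.\ (2019).
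\begin{description}
\item[(B2$'$)] $X=\Sigma_0^{1/2}\Xi$, where the entries of $\Xi$ are independent, with mean $0$, variance $1$ and $\psi_2$ norm at most $L$, for some $L\ge1$. Moreover $\underline kI\preceq\Omega_0\preceq\overline kI$. Put $\bar\kappa=\overline k/\underline k$.
\item[(B3$'$)] $np\ge C_0L^4\bar\kappa^4K^2d_1(Kd_1+u)$.
\end{description}
Since $p\ge2^K$, we have $Kd_1+u\le Cd_1\log p$ for $u=\lceil\log p\rceil$. Hence \eqref{eq:oldn} implies (B3$'$) when $\bar\kappa\asymp\kappa$, with a constant depending on $L$.

The algorithm takes $L,\underline k,\overline k$ as inputs. Let $\sigma=C_1L^2\overline k$ and $\varphi(x)=1/\max(x,\underline k)$, where $\varphi$ acts on symmetric matrices through their eigenvalues. Let $s_k(\Theta)$ be the number of nonzero off diagonal entries of $\Theta^{(k)}$. Define
\[
{\rm pen}(\Theta)=\frac{32\sigma^2}{n}\sum_kr_k(s_k(\Theta)),\qquad
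\mathcal C=\Big\{\Gamma\succeq I/\overline k:\ \|\HH_\Gamma-\HH_{\hat S}\|_2\le\frac1{16\overline k}\Big\}.
\]
Return $0$ if the closed convex set $\mathcal C$ is empty. Otherwise start from $\Theta_0=0$ and repeat the following steps.
\begin{enumerate}
\item Let $\Gamma_t$ be the Frobenius projection of $\varphi(\Theta_t)$ onto $\mathcal C$.
\item Let $Y_t=\Theta_t+\HH_{\Gamma_t}^{-1}(I-\HH_{\hat S}\Theta_t)$.
\item Let $\Theta_{t+1}$ minimize $\|Y_t-\Theta\|_F^2+2\,{\rm pen}(\Theta)$ over $\Theta\in\KK$.
\end{enumerate}
Step 1 is a semidefinite program of size polynomial in $p$. Step 3 leaves the diagonal unchanged and is solved by sorting the off diagonal entries of each factor.

\begin{theorem}[Subgaussian Frobenius error bound]\label{thm:subg}
Assume (B1), (B2$'$) and (B3$'$), with suitable absolute constants $C_1$ and $C_0$. With probability at least $1-(K+1)e^{-u}$, for all $t\ge\log(np)$,
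\[
\|\Theta_t-\Omega_0\|_F^2\le CL^4\,\frac{\overline k^{\,2}}{n}\sum_kr_k(s_k).
\]
\end{theorem}

The proof is in Appendix \ref{app:subg}. The condition number enters the sample size here, but it does not enter the error.

\section{Conclusion}

A sparse Gaussian Kronecker sum model can be estimated at the minimax rate, factor by factor and for any conditioning, once the number of observed scalars exceeds a constant multiple of $\max_kd_k^2$. Our losses are absolute, as in \eqref{eq:old}, so we make no claim about the relative accuracy of the smallest eigenvalues. We have not optimized the constants, and the estimators cost more to compute than the TeraLasso. We leave open whether $\bar\kappa$ can be removed from (B3$'$).

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abramovich, F., Benjamini, Y., Donoho, D. and Johnstone, I. (2006) Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.}, 34.
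\item Barvinok, A. (2002) Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.}, 2.
\item Bellec, P. and Zhang, C.-H. (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49.
\item Birg\'e, L. and Massart, P. (2001) Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3.
\item Forbes, P. and Lauritzen, S. (2015) Linear estimating equations for exponential families with application to Gaussian linear concentration models. \emph{Linear Algebra Appl.}, 473.
\item Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026) Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Ann. Statist.}, 54, 93--119.
\item Greenewald, K., Zhou, S. and Hero, A. (2019) Tensor graphical lasso (TeraLasso). \emph{J. R. Statist. Soc.} B, 81, 901--931. arXiv:1705.03983.
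\item He, H. and Cheng, G. (2026) Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
\item Hyv\"arinen, A. (2005) Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6.
\item Kalaitzis, A., Lafferty, J., Lawrence, N. and Zhou, S. (2013) The bigraphical lasso. \emph{Proc. ICML}.
\item Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020) Learning some popular Gaussian graphical models without condition number bounds. \emph{Proc. NeurIPS}.
\item Lata{\l}a, R. and Nayar, P. (2020) Hadamard products and bounds on moments of random vectors. \emph{Adv. Math.}, 375.
\item Lin, L., Drton, M. and Shojaie, A. (2016) Estimation of high-dimensional graphical models using regularized score matching. \emph{Electron. J. Statist.}, 10.
\item Misra, S., Vuffray, M. and Lokhov, A. (2020) Information theoretic optimal learning of Gaussian graphical models. \emph{Proc. COLT}.
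\item Ramer, R. (1974) On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 15.
\item Rudelson, M. and Vershynin, R. (2013) Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18.
\item Shi, C. and Mishne, G. (2024) Learning Cartesian product graphs with Laplacian constraints. \emph{Proc. AISTATS}.
\item Tsybakov, A. (2009) \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vershynin, R. (2018) \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wedin, P.-\AA. (1973) Perturbation theory for pseudo-inverses. \emph{BIT}, 13.
\item Zhou, S. and Greenewald, K. (2023) Finite sample rates of convergence for the Bigraphical and Tensor graphical Lasso estimators. arXiv:2304.00441.
\item Zhou, S. and Greenewald, K. (2024) Sharper rates of convergence for the tensor graphical Lasso estimator. \emph{Proc. IEEE ISIT}.
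\end{list}}

\appendix
\section{Appendix outline}

Appendix \ref{app:conc} proves the concentration results. Appendices \ref{app:gauss} and \ref{app:subg} prove the Gaussian and subgaussian upper bounds, and Appendix \ref{app:lower} proves the lower bounds.

We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013). If $\xi$ has independent entries with mean $0$, variance $1$ and $\psi_2$ norm at most $L$, then for every square matrix $M$ and $x>0$,
\begin{equation}\label{eq:HW}
\PP\big\{|\xi^TM\xi-\tr M|>CL^2(\sqrt x\,\|M\|_F+x\|M\|_2)\big\}\le2e^{-x}.
\end{equation}
By integration, the $L^r$ norm of $\xi^TM\xi-\tr M$ is at most $CL^2(\sqrt r\|M\|_F+r\|M\|_2)$ for $r\ge2$.

We also use two facts from Vershynin (2018, Chapter 4). The unit sphere of $\R^j$ has a $1/4$-net with at most $9^j$ points, and the maximum of the absolute value of a linear or quadratic form over this net is at least half its maximum over the sphere. A symmetric $d\times d$ matrix with independent centered upper triangular entries of bounded $\psi_2$ norm has operator norm at most $C\sqrt d$ with probability at least $0.9$.

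\section{Concentration over $\KK$}\label{app:conc}

\subsection{A uniform bound for quadratic forms}

\begin{proposition}\label{prop:unif}
Let $X\in\R^{p\times n}$ be a random matrix, not necessarily centered, with $\E\|X\|_F^2<\infty$. Suppose that for every orthogonal projection $P$ on $\R^p$, the variable $Q=\|PX\|_F^2$ satisfies
\begin{equation}\label{eq:mom}
\|Q-\E Q\|_{L^r}\le\sqrt{ar\,\E Q}+ar\qquad(r\ge2).
\end{equation}
Let $0<\epsilon\le1$. With probability at least $1-e^{-u}$, for all $B\in\KK$,
\[
\big|\,\|BX\|_F^2-\E\|BX\|_F^2\,\big|\le\epsilon\,\E\|BX\|_F^2+Ca\epsilon^{-3}n\eta^2\|B\|_F^2 .
\]
\end{proposition}

The mesh of an ordinary net would have to depend on the size of $\E X$. The following lemma takes the place of the net.

\begin{lemma}\label{lem:poly}
Let $F(\theta)$ be a polynomial in $\theta=(\theta_1,\dots,\theta_K)$, $\theta_k\in\R^{q_k}$, of degree at most $2$ in each block. Suppose that its coefficients are random variables with all moments finite. For every integer $\ell\ge\max(1,\sum_kkq_k)$, with probability at least $1-e^{-4\ell}$,
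\[
|F(\theta)|\le e^4\,\|F(\theta)\|_{L^{2\ell}}\qquad\text{for all }\theta .
\]
\end{lemma}

\begin{proof}
The polynomial $F^\ell$ has at most $\prod_k\binom{q_k+2\ell}{q_k}$ coefficients. For $y>0$,
\[
\binom{q+2\ell}{q}\le y^{-q}(1+y)^{q+2\ell}\le(1+1/y)^qe^{2y\ell}.
\]
Taking $y=2^{-k}$ in block $k$ bounds the product by $\exp(2\sum_kkq_k+2\ell)\le e^{4\ell}$.

Let $(\zeta_j)$ be an orthonormal basis of the span of these coefficients in $L^2(\PP)$, and let $\Lambda=\sum_j\zeta_j^2$. Almost surely $F(\theta)^\ell=\sum_j\alpha_j(\theta)\zeta_j$ for all $\theta$, where the $\alpha_j$ are deterministic and $\sum_j\alpha_j(\theta)^2=\E F(\theta)^{2\ell}$. By the Cauchy--Schwarz inequality, $F(\theta)^{2\ell}\le\Lambda\,\E F(\theta)^{2\ell}$. Since $\E\Lambda\le e^{4\ell}$, Markov's inequality gives $\PP(\Lambda>e^{8\ell})\le e^{-4\ell}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unif}]
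Put $\delta=\epsilon/10$, $b_k=kd_1+u$ and $w_k=\eta^{-1}\sqrt{b_k/(nm_k)}$. Then $\sum_kw_k=1$ and $b_k/w_k^2=n\eta^2m_k$. Write $W=XX^T$ and $\overline W=\E W$.

\textbf{Part I: A family of projections.} Let $z=(z_1,\dots,z_K)$ with $z_k\in\mathbb Z^{d_k}$, and let $f=(f_{k,i})$ consist of an orthonormal basis of each $\R^{d_k}$. Let $P(z,f)$ be the projection onto the span of those vectors $f_{1,i_1}\otimes\dots\otimes f_{K,i_K}$ for which $|\delta\sum_kw_kz_{k,i_k}|>1$. Define $\ell(z)=\sum_kb_k|z_k|_1$.

Fix $z\ne0$. Put $P_{k,j}=\sum_{i:z_{k,i}=j}f_{k,i}f_{k,i}^T$ for integers $j\ne0$, and $P_{k,0}=I-\sum_{j\ne0}P_{k,j}$. Then
\[
P(z,f)=\sum_{j\in\mathbb Z^K:\ |\delta\sum_kw_kj_k|>1}P_{1,j_1}\otimes\dots\otimes P_{K,j_K}.
\]
This finite sum is a polynomial of degree at most $2$ in each block $\theta_k=(f_{k,i}:z_{k,i}\ne0)$. The block has $q_k\le d_1|z_k|_1$ variables, so $\sum_kkq_k\le\ell(z)$. Apply Lemma \ref{lem:poly} to $F=\ip{P(z,f),W-\overline W}$ with $\ell=\ell(z)$. When $f$ is orthonormal, \eqref{eq:mom} bounds $\|F\|_{L^{2\ell}}$. Hence, with probability at least $1-e^{-4\ell(z)}$,
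\begin{equation}\label{eq:proj}
|\ip{P(z,f),W-\overline W}|\le\delta\ip{P(z,f),\overline W}+Ca\,\ell(z)/\delta\qquad\text{for all orthonormal }f.
\end{equation}
For $z=0$ both sides vanish. The failure probabilities sum to
\[
\sum_{z\ne0}e^{-4\ell(z)}\le e^{-u}\Big\{\prod_k\big(1+3e^{-4kd_1}\big)^{d_1}-1\Big\}\le e^{-u}.
\]
From now on assume that \eqref{eq:proj} holds for all $z$.

\textbf{Part II: Integration over level sets.} Write $B=B_1\oplus\dots\oplus B_K$ as in \eqref{eq:beta}, and let $(\gamma_{k,i},f_{k,i})$ be the eigenpairs of $B_k$. For $t>0$ let $z_{k,i}(t)$ be $\gamma_{k,i}/(\delta w_kt)$ rounded toward zero. The eigenvalue $\gamma=\sum_k\gamma_{k,i_k}$ of $B$ satisfies
\[
\Big|\gamma/t-\delta\sum\nolimits_kw_kz_{k,i_k}(t)\Big|\le\delta .
\]
Its eigenvector is therefore in the range of $P(z(t),f)$ if $|\gamma|>(1+\delta)t$, and in the kernel if $|\gamma|\le(1-\delta)t$. It follows that
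\begin{equation}\label{eq:sand}
\frac{B^2}{(1+\delta)^2}\preceq M\preceq\frac{B^2}{(1-\delta)^2},\qquad\text{where }M=\int_0^\infty2t\,P(z(t),f)\,dt .
\end{equation}
For $y\ge0$ we have $\int_0^\infty2t\lfloor y/t\rfloor\,dt=\sum_{j\ge1}(y/j)^2\le2y^2$. Thus
\[
\int_0^\infty2t\,\ell(z(t))\,dt\le\frac2{\delta^2}\sum_k\frac{b_k}{w_k^2}\|B_k\|_F^2=\frac{2n\eta^2}{\delta^2}\|B\|_F^2 .
\]
Integrating \eqref{eq:proj} gives $|\ip{M,W-\overline W}|\le\delta\ip{M,\overline W}+\mathcal E$, where $\mathcal E=Ca\delta^{-3}n\eta^2\|B\|_F^2$. Since $W$ and $\overline W$ are positive semidefinite, \eqref{eq:sand} yields
\[
\frac{(1-\delta)^3}{(1+\delta)^2}\ip{B^2,\overline W}-\mathcal E\le\ip{B^2,W}\le\frac{(1+\delta)^3}{(1-\delta)^2}\ip{B^2,\overline W}+2\mathcal E .
\]
Both fractions are within $10\delta=\epsilon$ of $1$, and $\ip{B^2,W}=\|BX\|_F^2$.
\end{proof}

\subsection{From linear functionals to factors}

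\begin{lemma}\label{lem:noise}
Let $Z$ be a random element of $\KK$ and let $\GG$ be an event. Suppose that
\begin{equation}\label{eq:lin}
\PP\big(\GG\cap\{|\ip{A,Z}|>\sigma\|A\|_F\sqrt{x/n}\}\big)\le2e^{-x}\qquad\text{for all }A\in\KK,\ 0<x\le8(d_1+u).
\end{equation}
Put $\sigma_k^2=32\sigma^2/(nm_k)$. On $\GG$, outside an event of probability at most $Ke^{-u}$, the following hold for all $k$:
\begin{enumerate}
\item[(a)] $\sum_{j\in J}(Z^{(k)}_{ij})^2\le\sigma_k^2\pi_k(|J|)$ for every row $i$ and every set $J$;
\item[(b)] $\|\diag Z^{(k)}\|_F^2\le\sigma_k^2\pi_k(d_k)$ and $\|Z^{(k)}\|_2^2\le\sigma_k^2\pi_k(d_k)$;
\item[(c)] $\|Z\|_2\le12\sigma\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k$, and write $d=d_k$ and $g(j)=j\log(ed/j)$. For $1\le j\le d$ we have $\max\{j,\log(ed)\}\le g(j)\le d$. If $\|M\|_F\le1$, then $\ip{M,Z^{(k)}}=\ip{A,Z}$ with $A=(M+M^T)_{[k]}/(2m_k)$, and $\|A\|_F\le m_k^{-1/2}$.

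Each norm in (a) and (b) is at most twice a maximum of $|\ip{M,Z^{(k)}}|$. Here $M$ has the form $e_if^T$, $\diag(f)$ or $ff^T$, with $f$ in a $1/4$-net. Assign to level $j$ the test matrices for (a) with $|J|=j$, and assign those for (b) to level $d$. Level $j$ contains at most $3d\binom dj9^j\le3de^{4g(j)}$ matrices. Apply \eqref{eq:lin} to each of them with $x=8g(j)+u\le8\pi_k(j)$. The total failure probability is at most $6d^2(ed)^{-4}e^{-u}\le e^{-u}$.

A union bound over $k$ proves (a) and (b). By \eqref{eq:norms}, $\|Z\|_2\le2\sum_k\sigma_k\sqrt{d_k+u}\le12\sigma\eta$.
\end{proof}

\section{Proof of Theorems \ref{thm:frob} and \ref{thm:factor}}\label{app:gauss}

The estimator is scale equivariant, so we take $\omega=1$. By \eqref{eq:eta} and (B3), we may assume that $\eta$ is smaller than any given absolute constant.

For $Y\in\R^{p\times n}$ define $T_Y:\KK\to\R^{p\times n}$ by $T_YB=BY$. Since the members of $\KK$ are symmetric, $T_Y^*V=T_V^*Y$. By \eqref{eq:beta}, \eqref{eq:cas} and \eqref{eq:eta},
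\begin{equation}\label{eq:T}
\|T_Y\|_2^2\le\beta\|Y\|_F^2,\qquad\|T_Y\|_{HS}^2=(D/p)\|Y\|_F^2\le n\|Y\|_F^2,
\end{equation}
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Let $H_X=T_X^*T_X=n\HH_{\hat S}$, and define the open set
\[
\GG=\{X\in\R^{p\times n}:\ \text{all eigenvalues of $H_X$ exceed }n/3\}.
\]

\begin{lemma}\label{lem:G}
$\PP(X\in\GG)\ge1-e^{-u}$.
\end{lemma}

\begin{lemma}\label{lem:tail}
For all $A\in\KK$ and $0<x\le n/\beta$,
\[
\PP\big(X\in\GG,\ |\ip{A,\tilde\Omega-\Omega_0}|>12\|A\|_F\sqrt{x/n}\big)\le2e^{-x}.
\]
\end{lemma}

We first deduce the theorems and then prove the two lemmas.

\subsection{Proof of the theorems}

By \eqref{eq:eta}, $8(d_1+u)\le n/\beta$. Lemma \ref{lem:noise} therefore applies to $Z=\tilde\Omega-\Omega_0$ with $\sigma=12$, and its conclusions hold with probability at least $1-(K+1)e^{-u}$. We work on this event. By (c), $1/2\le\|\tilde\Omega\|_2\le3/2$, so
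\[
\sigma_k\le\lambda_k\le204/\sqrt{nm_k}.
\]
By (a), every row of $\offd(Z^{(k)})$ is negligible.

Consider a row $y=\theta+z$ of $\offd(\tilde\Omega^{(k)})$, where $\theta$ is the true row and $z$ is negligible. Let $\theta$ have $j$ nonzero entries. Deleting those entries from $y$ leaves a negligible vector. Deleting instead the $j$ largest entries of $y$ leaves ordered magnitudes that are no larger. So at most $j$ entries are selected.

Let $\hat\theta$ be $y$ restricted to the selected entries. Then $\hat\theta-\theta=z-(y-\hat\theta)$ is a difference of two negligible vectors, and it is supported on the union of two sets of size at most $j$. Hence
\[
\|\hat\theta-\theta\|_2^2\le8\lambda_k^2\pi_k(j),\qquad\|\hat\theta-\theta\|_\infty\le2\lambda_k\sqrt{\pi_k(1)}\le\varepsilon_k .
\]

Each off diagonal entry $(i,i')$ of $\Delta^{(k)}$ equals the rowwise error at $(i,i')$ or the rowwise error at $(i',i)$. The diagonal of $\Delta^{(k)}$ is that of $Z^{(k)}$. If the true rows have $j_1,\dots,j_{d_k}$ nonzero entries, then (b) and \eqref{eq:jensen} give
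\[
\|\Delta^{(k)}\|_F^2\le\lambda_k^2\pi_k(d_k)+16\lambda_k^2\sum\nolimits_i\pi_k(j_i)\le16\lambda_k^2r_k(s_k).
\]
Together with \eqref{eq:norms}, this proves Theorem \ref{thm:frob} and the first bound of Theorem \ref{thm:factor}.

Using (a) for the diagonal entries, we also get $\|\Delta^{(k)}\|_{\max}\le\varepsilon_k$. The symmetric matrix $\Delta^{(k)}$ has at most $2\nu_k+1$ nonzero entries in each row, which with \eqref{eq:norms} gives the operator norm bounds. Finally, suppose that all $j$ nonzero entries of a true row exceed $\varepsilon_k$ in magnitude. Then all of them are selected. As at most $j$ entries are selected, there are no others. \qed

\subsection{Proof of Lemma \ref{lem:G}}

Since $\Sigma_0\succeq I$, we can realize $X$ as $Y+G$. Here $G$ has independent standard normal entries, and $Y$ is independent of $G$, with independent $N(0,\Sigma_0-I)$ columns. Condition on $Y$. For a projection $P$,
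\[
Q=\|PY\|_F^2+2\ip{PY,G}+\|PG\|_F^2,\qquad\E Q=\|PY\|_F^2+n\tr P .
\]
The linear term has $L^r$ norm at most $C\sqrt r\|PY\|_F$. By \eqref{eq:HW}, the centered last term has $L^r$ norm at most $C(\sqrt{rn\tr P}+r)$. So \eqref{eq:mom} holds with an absolute constant $a$, for every value of $Y$.

The conditional mean of $\|BX\|_F^2$ is $\|BY\|_F^2+n\|B\|_F^2\ge n\|B\|_F^2$. Proposition \ref{prop:unif} with $\epsilon=1/4$ shows that, with conditional probability at least $1-e^{-u}$,
\[
\|BX\|_F^2\ge(3/4-C\eta^2)\,n\|B\|_F^2\ge(n/2)\|B\|_F^2\qquad\text{for all }B\in\KK .
\]
Averaging over $Y$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

Let $\|A\|_F=1$. For $X\in\GG$ define
\[
B=H_X^{-1}A,\qquad v=v(X)=T_XB,\qquad\Pi=T_XH_X^{-1}T_X^* .
\]
The operator $\Pi$ is the orthogonal projection onto the range of $T_X$, and $T_X^*v=A$. We have
\begin{equation}\label{eq:v}
\|B\|_F\le3/n,\qquad\|v\|_F^2\le3/n,\qquad\|T_XH_X^{-1}\|_2^2\le3/n,\qquad\ip{v,\Omega_0X}=\ip{A,\Omega_0}.
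\end{equation}
The last identity holds because $\Omega_0\in\KK$, so that $\Omega_0X=T_X\Omega_0$.

\textbf{Part I: The derivative of $v$.} Let $X'=X+Y\in\GG$, with corresponding $B'$ and $v'$. Then $(I-\Pi)(v'-v)=(I-\Pi)(B'Y)$. Also $T_X^*(v'-v)=T_X^*v'-T_{X'}^*v'=-T_{v'}^*Y$. Therefore
\[
v'-v=(I-\Pi)(B'Y)-T_XH_X^{-1}T_{v'}^*Y .
\]
The two terms are orthogonal, so \eqref{eq:beta}, \eqref{eq:T} and \eqref{eq:v} give
\begin{equation}\label{eq:lip}
\|v(X')-v(X)\|_F\le\frac{\sqrt{18\beta}}{n}\,\|X'-X\|_F\qquad\text{for all }X,X'\in\GG .
\end{equation}
This bound does not require $\GG$ to be convex. The map $v$ is smooth on $\GG$. Its derivative $J$ satisfies
\[
JY=(I-\Pi)(BY)-T_XH_X^{-1}T_v^*Y,\qquad\|J\|_{HS}^2\le n\|B\|_F^2+\frac3n\,n\|v\|_F^2\le\frac{18}n .
\]
The matrices $E_\mu X/\sqrt{nh_\mu}$ form an orthonormal basis of the range of $\Pi$. Hence
\begin{align*}
\tr J&=n\tr B-\sum_\mu\frac{\ip{E_\mu X,BE_\mu X}+\ip{E_\mu BX,E_\mu X}}{nh_\mu}\\
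&=\Big\langle nB,\ I-\frac1n\sum_\mu\frac{E_\mu\hat SE_\mu+E_\mu^2\hat S}{h_\mu}\Big\rangle=\ip{A,\tilde\Omega},
\end{align*}
where the last step uses $nB=\HH_{\hat S}^{-1}A$. Thus $\ip{A,\tilde\Omega}$ is the divergence of $v$.

\textbf{Part II: Change of variables.} Let $|t|\le n/(9\sqrt\beta)$. By \eqref{eq:lip}, the map $X\mapsto X+tv(X)$ is injective on $\GG$, and $\|tJ\|_2\le1/2$. For $j\ge2$ we have $|\tr(tJ)^j|\le2^{2-j}t^2\|J\|_{HS}^2$. The power series of the logarithm then gives
\[
\det(I+tJ)\ge\exp\big(t\tr J-t^2\|J\|_{HS}^2\big)\ge\exp\big(t\ip{A,\tilde\Omega}-18t^2/n\big).
\]
The density of $X$ is $\phi(X)\propto\exp(-\ip{X,\Omega_0X}/2)$. By \eqref{eq:v} and $\|\Omega_0\|_2=1$,
\[
\phi(X+tv)\ge\phi(X)\exp\big(-t\ip{A,\Omega_0}-3t^2/(2n)\big).
\]
The image of $\GG$ has probability at most one. Consequently
\[
1\ge\int_\GG\phi(X+tv)\det(I+tJ)\,dX\ge\E\Big[1_\GG\exp\big(t\ip{A,\tilde\Omega-\Omega_0}-20t^2/n\big)\Big].
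\]
Take $t=\pm\sqrt{nx}/9$, which is allowed for $x\le n/\beta$. Markov's inequality bounds each of the two tails by $\exp(-12x/9+20x/81)\le e^{-x}$. \qed

\section{Proof of Theorem \ref{thm:subg}}\label{app:subg}

By \eqref{eq:eta} and (B3$'$), $\eta^2\le1/(C_0L^4\bar\kappa^4)$. We choose $C_1$ first and then take $C_0$ large.

\textbf{Part I: Feasibility of $\Sigma_0$.} For a projection $P$, apply \eqref{eq:HW} to $M=I_n\otimes\Sigma_0^{1/2}P\Sigma_0^{1/2}$. Here $\|M\|_2\le1/\underline k$ and $\|M\|_F^2\le\E Q/\underline k$. So \eqref{eq:mom} holds with $a=CL^4/\underline k$. Proposition \ref{prop:unif} with $\epsilon=1/(32\bar\kappa)$ gives, with probability at least $1-e^{-u}$,
\[
\|\HH_{\hat S}-\HH_{\Sigma_0}\|_2\le\frac{\epsilon+CL^4\epsilon^{-3}\eta^2}{\underline k}\le\frac1{16\overline k}.
\]
On this event $\Sigma_0\in\mathcal C$.

\textbf{Part II: The linear term.} Let $Z=\HH_{\Sigma_0}^{-1}(I-\HH_{\hat S}\Omega_0)$. Given $A\in\KK$, put $B=\HH_{\Sigma_0}^{-1}A$ and $M=\Sigma_0^{1/2}B\Omega_0^{1/2}$. With $\xi_i$ the columns of $\Xi$,
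\[
\ip{A,Z}=\tr M-\frac1n\sum_i\xi_i^TM\xi_i .
\]
Since $\|\HH_{\Sigma_0}^{-1}\|_2\le\overline k$, we have
\[
\|M\|_F^2\le\overline k\ip{B,\HH_{\Sigma_0}B}\le\overline k^{\,2}\|A\|_F^2,\qquad\|M\|_2\le\sqrt{\bar\kappa\beta}\;\overline k\,\|A\|_F .
\]
For $x\le8(d_1+u)$, \eqref{eq:eta} gives $\bar\kappa\beta x/n\le8\bar\kappa\eta^2\le1$. So \eqref{eq:HW} implies \eqref{eq:lin}, with $\GG$ the whole sample space and $\sigma=C_1L^2\overline k$.

We work on the event where $\Sigma_0\in\mathcal C$ and the conclusions of Lemma \ref{lem:noise} hold. It has probability at least $1-(K+1)e^{-u}$. By (c), $\|Z\|_2\le\overline k/(16\bar\kappa^2)$. By (a), (b), \eqref{eq:norms} and \eqref{eq:jensen}, for every $\Theta\in\KK$ the squared entries of $Z$ on the diagonal and on the support of $\Theta$ sum to at most ${\rm pen}(\Theta)$. Hence
\begin{equation}\label{eq:pen}
\ip{Z,\Theta-\Omega_0}\le\{{\rm pen}(\Theta)+{\rm pen}(\Omega_0)\}^{1/2}\|\Theta-\Omega_0\|_F .
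\end{equation}

\textbf{Part III: Contraction.} Let $\Delta_t=\Theta_t-\Omega_0$ and $V_t=Y_t-\Omega_0-Z$. Since $I-\HH_{\hat S}\Theta_t=\HH_{\Sigma_0}Z-\HH_{\hat S}\Delta_t$,
\[
V_t=\HH_{\Gamma_t}^{-1}\big[(\HH_{\Gamma_t}-\HH_{\hat S})\Delta_t+\Proj\{Z(\Sigma_0-\Gamma_t)\}\big].
\]
The function $\varphi$ has Lipschitz constant $\underline k^{-2}$. It has the same constant on symmetric matrices in the Frobenius norm. Indeed, for matrices with eigenpairs $(\gamma_i,f_i)$ and $(\gamma'_j,f'_j)$, the squared distance between their images is $\sum_{i,j}\{\varphi(\gamma_i)-\varphi(\gamma'_j)\}^2(f_i^Tf'_j)^2$.

Now $\varphi(\Omega_0)=\Sigma_0\in\mathcal C$, and projection onto $\mathcal C$ is nonexpansive. So $\|\Gamma_t-\Sigma_0\|_F\le\underline k^{-2}\|\Delta_t\|_F$. As $\|\HH_{\Gamma_t}^{-1}\|_2\le\overline k$, we conclude that
\[
\|V_t\|_F\le\big(1/16+\overline k\,\underline k^{-2}\|Z\|_2\big)\|\Delta_t\|_F\le\|\Delta_t\|_F/8 .
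\]
Compare $\Theta_{t+1}$ with $\Omega_0$ in Step 3 and use \eqref{eq:pen}:
\begin{align*}
\|\Delta_{t+1}\|_F^2&\le2\ip{Z+V_t,\Delta_{t+1}}+2\,{\rm pen}(\Omega_0)-2\,{\rm pen}(\Theta_{t+1})\\
&\le\tfrac34\|\Delta_{t+1}\|_F^2+4\|V_t\|_F^2+4\,{\rm pen}(\Omega_0).
\end{align*}
Thus $\|\Delta_{t+1}\|_F^2\le\frac14\|\Delta_t\|_F^2+16\,{\rm pen}(\Omega_0)$. By induction, $\|\Delta_t\|_F^2\le4^{-t}p\overline k^{\,2}+22\,{\rm pen}(\Omega_0)$. For $t\ge\log(np)$ the first term is at most $\overline k^{\,2}/n$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

We use the Varshamov--Gilbert, Fano and Pinsker inequalities (Tsybakov, 2009, Chapter 2).

\begin{lemma}\label{lem:pack}
Let $d\ge2$, $0\le s\le d(d-1)$ and $R=d+s\log(ed^2/s)$. There is a set $\mathcal W$ of symmetric $d\times d$ matrices of trace zero, each with at most $s$ nonzero off diagonal entries, such that $\log|\mathcal W|\ge cR$ and
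\[
\|W\|_2\le C\sqrt d,\qquad cR\le\|W-W'\|_F^2\le CR\qquad\text{for distinct }W,W'\in\mathcal W .
\]
\end{lemma}

\begin{proof}
Let $C'$ be a large absolute constant. Suppose first that $R\le C'd$. Take the matrices $\diag(y,-y)$, padded with a zero if $d$ is odd. Let $y$ range over a Varshamov--Gilbert subset of $\{\pm1\}^{\lfloor d/2\rfloor}$, with at least $e^{cd}$ members and Hamming distances at least $cd$. For $d<16$ two opposite vectors suffice.

Now let $R>C'd$. Since $s\log(ed^2/s)\le2d\sqrt{es}$, we may assume that $s$ exceeds any given constant. Put $t=s/100$ and $\alpha=t/\binom d2\le1/50$, so that $t\log(1/\alpha)\asymp R$. Draw a symmetric matrix $W$ with zero diagonal and independent entries above it. Each entry takes the values $\pm\sqrt{\log(1/\alpha)}$ with probability $\alpha/2$ each, and is zero otherwise. Then $\E\exp(W_{ij}^2)\le2$.

With probability at least $1/2$, we have $\|W\|_2\le C\sqrt d$ and between $t/2$ and $2t$ upper triangular entries are nonzero. Each such outcome has probability at most $\alpha^{t/2}$, so there are at least $\alpha^{-t/2}/2$ of them. At most $(16e/\alpha)^{t/8}\le\alpha^{-t/4}$ outcomes differ from a given one in $t/8$ or fewer upper triangular entries. Greedy selection therefore gives at least $\alpha^{-t/4}/2$ matrices that differ pairwise in more than $t/8$ entries. They have the stated properties.
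\end{proof}

By scaling take $\bar\omega=1$. Replacing $\check\Omega$ by $\Proj\check\Omega$ increases none of the losses, so assume $\check\Omega\in\KK$. Draw $W_k$ independently and uniformly from the sets $\mathcal W_k$ of Lemma \ref{lem:pack}, and put
\[
\Omega_0=\frac34I+\epsilon\sum_k\frac{(W_k)_{[k]}}{\sqrt{nm_k}} .
\]
We have $\sum_k\sqrt{d_k/(nm_k)}=\sum_kd_k/\sqrt{np}\le\sum_k2^{1-k/2}\le5$. Hence $I/2\preceq\Omega_0\preceq I$ for a small absolute constant $\epsilon$.

For two precision matrices in this range, the Kullback--Leibler divergence between the laws of $X$ is at most $Cn\|\Omega-\Omega'\|_F^2$. Changing only $W_k$ thus gives divergence at most $C\epsilon^2\log|\mathcal W_k|$. Let $\check W_k$ be the member of $\mathcal W_k$ nearest to $\epsilon^{-1}\sqrt{nm_k}$ times the trace zero part of $\check\Omega^{(k)}$. Condition on the other factors, and apply Fano's inequality, or Pinsker's if $|\mathcal W_k|=2$. For small $\epsilon$ this gives $\PP(\check W_k\ne W_k)\ge1/4$.

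When $\check W_k\ne W_k$, the trace zero part of $\check\Omega^{(k)}-\Omega_0^{(k)}$ has squared norm at least $cR_k/(nm_k)$. This proves the factorwise claim. By \eqref{eq:orth} it also gives $\|\check\Omega-\Omega_0\|_F^2\ge cU\sum_kR_k/n$, where
\[
U=\sum\nolimits_kR_k1\{\check W_k\ne W_k\}\Big/\sum\nolimits_kR_k .
\]
Since $0\le U\le1$ and $\E U\ge1/4$, we have $\PP(U\ge1/8)\ge1/7$. The same bound then holds for some fixed value of $(W_k)$. \qed

\subsection{Proof of Theorem \ref{thm:tera}}

Write $d=d_1$ and $N=nm_1$. Let $\Psi$ be block diagonal, with first block $\kappa^{-1}I_{d/2}$, followed by $d/4$ copies of $\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. Then $\Omega_0=\Psi_{[1]}$ has the stated parameters. Let $S_1$ be the set of off diagonal positions in the first block, and let $S_2$ be the support of $\offd(\Psi)$. Note that $|S_1|\le d|S_2|$.

The matrix $\hat S^{(1)}$ is the sample covariance of $N$ independent Gaussian vectors with covariance $\Psi^{-1}$. Let $W=\sqrt N(\hat S^{(1)}-\Psi^{-1})$. Then $\E\|W_{S_2}\|_F^2=5d/4$. As $n\to\infty$, $\|W_{S_1}\|_F^2$ converges in law to $2\kappa^2\chi^2_{|S_1|/2}$. Since $d\ge41^4$, for large $n$ the event
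\[
\|W_{S_1}\|_F\ge\kappa d/4,\qquad\|W_{S_2}\|_F\le5\sqrt d
\]
has probability at least $0.9$.

On this event, suppose that $\|\hat\Omega_\rho-\Omega_0\|_F^2<\kappa^2d/(1600n)$ for some $\rho$. By \eqref{eq:norms}, $V=\sqrt N(\hat\Omega_\rho-\Omega_0)^{(1)}$ satisfies $\|V\|_F\le\kappa\sqrt d/40$. Expanding the inverse about $\Omega_0$ gives
\[
G:=\sqrt N\big(\hat S-\hat\Omega_\rho^{-1}\big)^{(1)}=W+\Psi^{-1}V\Psi^{-1}+o(1),
\]
where the remainder is uniform over such $\rho$ and over the data.

The optimality conditions for $\hat\Omega_\rho$ state that $|G_{ij}|\le\sqrt N\rho_1$ for $i\ne j$, with equality wherever the estimated entry is nonzero. For large $n$ this includes all of $S_2$. Hence $\|G_{S_1}\|_F\le\sqrt d\,\|G_{S_2}\|_F$. The first block of $\Psi^{-1}$ has norm $\kappa$ and the other blocks have norm $2$. Using $\kappa^2\le\sqrt d$, we obtain
\[
\frac{\kappa d}4-\frac{\kappa d}{40}\le5d+\frac{4\kappa d}{40}+o(1).
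\]
This says that $\kappa\le40+o(1)$, which is false for large $n$. \qed

\end{document}
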